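\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\allowdisplaybreaks
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal oracle inequalities for the Gibbs estimator
with heavy tails and long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Gibbs estimator with heavy tails and long memory}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Alquier and Li proved a PAC-Bayesian oracle inequality for forecasting a
bounded time series whose past has a uniformly bounded influence on its
future. We replace both bounds by moment conditions. The series has $q>1$
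moments, and the influence of the past on the next $m$ values is
$O(m^{1-\alpha})$ in $L^s$, with $1\le s\le q$. The same Gibbs estimator
then has a remainder of order $(\KL/n)^{\gamma}$, where $\KL$ is the
Kullback divergence to the prior and
$$\gamma=\min\Bigl\{\frac12,\ \alpha,\
\frac{\alpha(1-1/q)}{\alpha+1/s-1/q}\Bigr\}.$$
There is no logarithmic loss, except possibly at two critical values of
$\alpha$, and no estimator has a better rate. In particular the rate
$\sqrt{\KL/n}$ holds for ARMA and GARCH(1,1) series with a finite variance.
We apply the result to the prediction of quantiles.
\end{abstract}

\section{Introduction}

Economic and financial series have occasional very large values, and the
effect of a shock can last a long time. A guarantee for a forecasting method
should therefore allow for heavy tails and for persistent dependence.

In statistical learning, the guarantee is an oracle inequality, which compares
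the risk of the method with that of the best predictor in a family. Alquier
and Li \cite[Theorem~1]{AL} obtained one for the Gibbs estimator and any convex
Lipschitz loss. Its remainder is of order $\sqrt{\KL/n}$ for $n$ observations
and a Kullback complexity $\KL$. The series need not be mixing. However, the
proof relies on Rio's exponential inequality \cite{Rio}, so the series must
be bounded, and the total influence of the past on the future must be bounded
almost surely. This excludes even a Gaussian autoregression. The slow rates of
\cite{ALW} use the same hypothesis, and the fast rates given there use uniform
mixing and a margin condition.

Several works relax these conditions. Alquier and Wintenberger \cite{AW} treat
Lipschitz Bernoulli shifts with exponential moments, and get the rate
$\sqrt{d/n}\,\log^{5/2}n$ in dimension $d$. Linear systems with sub-Gaussian
noise are studied in \cite{PAL}. Alquier and Guedj \cite{AG} allow heavy tails
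and dependence but use divergences of $\chi^2$ type, so that the price of $M$
predictors is a power of $M$. The Kullback divergence is kept in \cite{HG} for
heavy-tailed martingales, in \cite{ACN} under a uniform mixing condition on
the losses, and in \cite{BA} for bounded losses of a regenerative process
whose cycle lengths may have polynomial tails. Empirical risk minimization for
heavy-tailed $\beta$-mixing data is analysed in \cite{RBE}.

In this paper, we keep the estimator, the losses and the predictors of
\cite{AL}, and we determine the optimal remainder under moment assumptions on
the series and on its dependence. The assumptions have three exponents, and the
theorem of \cite{AL} is recovered, up to a numerical constant, when all three
take their most restrictive value. The rate $\sqrt{\KL/n}$ persists in a much
larger region. Outside it, the rate is a smaller power of $\KL/n$, and the price
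of $M$ predictors is still a power of $\log M$. A minimax lower bound shows that
the exponent is exact in every case.

The empirical risk may have no exponential moment here, so the usual
PAC-Bayesian proof is not available. We bound the expectation of the logarithm
of the partition function directly, by induction on the sample size. The
induction is over random priors that depend on the past, and the prior is left
unchanged at dates when the past is too influential. Some ingredients have
antecedents. Stability of online algorithms is used for dependent data in
\cite{AD,CMS}, and \cite{LN} derives PAC-Bayesian bounds from exponential
weights. A related truncation, of long regeneration cycles, appears in
\cite{BA}. Our one-step induction is akin to the telescoping arguments of
\cite{Rio,DM}, and our dyadic induction to those used under
Maxwell--Woodroofe conditions \cite{PUW,MP,Cuny}. For a finite family of
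predictors, parts of the square-root region could also be reached by applying
the Banach space inequalities of \cite{DM,Cuny} with the $\ell^{\log M}$ norm.
Our deviation bound is of Fuk--Nagaev type. Such bounds for Lipschitz functions
are known for special processes \cite{DGM,DF}; our proof borrows the stopping
time argument of John and Nirenberg \cite{JN}.

Sections~\ref{context} and~\ref{gibbs} recall the setting and the estimator.
The oracle inequality and the lower bound are stated in Section~\ref{results},
and Section~\ref{appli} deals with quantiles. All proofs are in
Section~\ref{proofs}.

\section{The context}\label{context}

We work in the setting of \cite{AL}. The sample $X_1,\dots,X_n$ comes from a
stationary series $(X_t)_{t\in\mathbb Z}$ in $\RR^p$ with $\E\|X_0\|<\infty$,
where $\|\cdot\|$ is the Euclidean norm. We write $\|\cdot\|_q$ for the $L^q$
norm of a random variable or vector, and $\F_t=\sigma(X_i,\,i\le t)$.

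Let $k<n$. The predictors are functions $f_\theta:(\RR^p)^k\to\RR^p$ that
depend linearly on a parameter $\theta$, which ranges over a subset $\Theta$ of
a vector space. The set $\Theta$ carries a $\sigma$-algebra for which
$(\theta,x)\mapsto f_\theta(x)$ is measurable. The next two assumptions are
those of \cite{AL}.

\medskip\noindent{\bf Assumption LipLoss}: the loss is $\ell(x,x')=g(x-x')$,
where $g$ is convex, nonnegative and $K$-Lipschitz, and $g(0)=0$.

\medskip\noindent{\bf Assumption Lip}: each $\theta\in\Theta$ has coefficients
$a_j(\theta)\ge0$, of sum at most $L$, such that
$\|f_\theta(x)-f_\theta(y)\|\le\sum_{j=1}^k a_j(\theta)\|x_j-y_j\|$ for all
$x,y$.

\begin{dfn}
The risk of a measurable function $f:(\RR^p)^k\to\RR^p$ is
$R(f)=\E\,\ell(f(X_{t-1},\dots,X_{t-k}),X_t)$. We put $R(\theta)=R(f_\theta)$
and
$$A=\frac{K(1+L)}{1-k/n}.$$
\end{dfn}

\section{Gibbs estimator}\label{gibbs}

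Let $\mathcal M_+^1(\Theta)$ be the set of probability measures on $\Theta$,
and fix a prior $\pi$ in it. The Kullback divergence is
$\KL(\rho,\pi)=\int\log(\dd\rho/\dd\pi)\,\dd\rho$, with the value $+\infty$
unless $\rho\ll\pi$.

\begin{dfn}[Gibbs estimator, \cite{Catoni,AL}]
The empirical risk is
$$r_n(\theta)=\frac1{n-k}\sum_{t=k+1}^n
\ell(f_\theta(X_{t-1},\dots,X_{t-k}),X_t).$$
For $\lambda>0$, let $\hat\rho_\lambda$ be the probability measure proportional
to $e^{-\lambda r_n}\pi$, and let
$\hat\theta_\lambda=\int\theta\,\hat\rho_\lambda(\dd\theta)$.
\end{dfn}

As in \cite{AL}, this mean is assumed to exist, in the sense that
$f_{\hat\theta_\lambda}=\int f_\theta\,\hat\rho_\lambda(\dd\theta)$. Our upper
bounds also hold for $\int R\,\dd\hat\rho_\lambda$, without this proviso.

\section{Theoretical results}\label{results}

Let $P_m$ be the law of $(X_1,\dots,X_m)$, and let $\Lambda_m$ be the set of
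functions $h:(\RR^p)^m\to\RR$ such that $|h(x)-h(y)|\le\sum_i\|x_i-y_i\|$.
Using a regular conditional distribution, we define
$$V_{t,m}=\sup_{h\in\Lambda_m}\Bigl|\E[h(X_{t+1},\dots,X_{t+m})\mid\F_t]
-\int h\,\dd P_m\Bigr|,\qquad V_m=V_{0,m}.$$
This is the Wasserstein distance between the conditional and the stationary
laws of the next $m$ values. It is nondecreasing in $m$, and its $L^s$ norms
are the $\tau$-coefficients of \cite{DP,book}. By separability and dominated
convergence, the supremum can be restricted to a fixed countable subset of
$\Lambda_m$.

Assumption {\bf WeakDep} of \cite{AL} requires $\|X_0\|_\infty\le\B$, and it
bounds the above difference almost surely by a constant $\mathcal C$ for each
$h$ and $m$. It thus implies $\sup_m\|V_m\|_\infty\le\mathcal C$. Under this
assumption, Theorem~1 of \cite{AL} states that, with probability at least
$1-\varepsilon$,
\begin{equation}\label{old}
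R(\hat\theta_\lambda)\le\inf_\rho\Bigl[\int R\,\dd\rho
+\frac{\lambda A^2(\B+\mathcal C)^2}{n}
+\frac{2\KL(\rho,\pi)+2\log(2/\varepsilon)}{\lambda}\Bigr].
\end{equation}
We use the following assumption instead. Let $1<q\le\infty$, $1\le s\le q$ and
$0<\alpha\le1$.

\medskip\noindent{\bf Assumption MomDep}$(q,s,\alpha)$: there are $\B>0$ and
$T\ge1$ such that
$$\|X_0\|_q\le\B\qquad\text{and}\qquad
\|V_m\|_s\le\B\,T^\alpha m^{1-\alpha}\quad\text{for all }m\ge1.$$

The constant $T$ is a memory length, since the influence per step,
$\|V_m\|_s/m$, is at most $\B(T/m)^\alpha$. With $1/\infty=0$, put
\begin{equation}\label{gamma}
\gamma=\min\Bigl\{\frac12,\ \alpha,\ \frac{\alpha(1-1/q)}{\alpha+1/s-1/q}\Bigr\},
\qquad\beta=\frac{\gamma}{1-\gamma},\qquad\nu=s\Bigl(1-\frac1q\Bigr).
\end{equation}
We call $\alpha$ \emph{critical} if $\alpha<1$ and
$$\alpha=\min\Bigl\{\frac12,1-\frac1s\Bigr\},\qquad\text{or}\qquad
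q>2\ \text{ and }\ \alpha=\frac{1/s-1/q}{1-2/q}\ge\frac12 .$$
For given $q$ and $s$, there are at most two critical values.

\begin{thm}[PAC-Bayesian Oracle Inequality]\label{main}
Assume {\bf LipLoss}, {\bf Lip} and {\bf MomDep}$(q,s,\alpha)$, with $\alpha$
not critical. There is a constant $c$, depending only on $(q,s,\alpha)$, such
that for every $\lambda>0$,
$$\E R(\hat\theta_\lambda)\le\mathcal R_\lambda:=
\inf_{\rho\in\mathcal M_+^1(\Theta)}\Bigl[\int R\,\dd\rho
+\frac{\KL(\rho,\pi)}{\lambda}\Bigr]
+cA\B\Bigl(\frac{\lambda A\B T}{n}\Bigr)^{\beta}.$$
Let $\varepsilon\in(0,1)$ and $\xi=T\lceil\log_2(2/\varepsilon)\rceil/n$. With
probability at least $1-\varepsilon$,
$$R(\hat\theta_\lambda)\le\mathcal R_\lambda+cA\B\,\delta_n(\varepsilon),$$
where $\delta_n(\varepsilon)$ is the smallest of the following quantities
that apply:
$$\begin{array}{lll}
{\rm(a)}\ &(T/n)^\gamma\,\varepsilon^{\gamma-1}&\text{in all cases},\\[2pt]
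{\rm(b)}&\xi^\gamma+(\xi^{\alpha\nu}/\varepsilon)^{1/(1+\nu)}\qquad
&\text{if }s<\infty\text{ and }\xi\le1,\\[2pt]
{\rm(c)}&\xi^\gamma&\text{if }s=\infty.
\end{array}$$
If $\alpha$ is critical, the same holds with $c\log^2(2n)$ in place of $c$.
\end{thm}

To read off the rate, let $\KL_0>0$ and take
$\lambda=\KL_0(T\KL_0/n)^{-\gamma}/(A\B)$. Then
\begin{equation}\label{rate}
\mathcal R_\lambda\le\inf_{\KL(\rho,\pi)\le\KL_0}\int R\,\dd\rho
+(1+c)A\B\Bigl(\frac{T\KL_0}{n}\Bigr)^{\gamma}.
\end{equation}

Assumption {\bf WeakDep} implies {\bf MomDep}$(\infty,\infty,1)$ with
$T=1+\mathcal C/\B$. In this case $\beta=1$, and
$2A\B\sqrt\xi\le\lambda A^2\B^2T/n+\lceil\log_2(2/\varepsilon)\rceil/\lambda$.
So case (c) gives \eqref{old} back, up to a numerical factor in the remainder.

More generally, $\gamma=1/2$ exactly when
$$\alpha\ge\frac12\qquad\text{and}\qquad
\alpha\Bigl(1-\frac2q\Bigr)\ge\frac1s-\frac1q.$$
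For $\alpha=1$ this reads $1/q+1/s\le1$: the two $L^\infty$ norms of
{\bf WeakDep} can be replaced by a pair of conjugate norms. If moreover
$1/q+1/s<1$ and $s<\infty$, then $\nu>1$, and (b) is at most $2\sqrt\xi$ as
soon as $\varepsilon\ge\xi^{(\nu-1)/2}$. The logarithmic confidence term of
\eqref{old} is then preserved for $\varepsilon$ as small as a negative power
of $n$.

The next result shows that \eqref{rate} cannot be improved, and that a
polynomial dependence on $1/\varepsilon$ is unavoidable when $s<\infty$. An
\emph{estimator} is here any measurable rule that turns the sample into a
function $\hat f:(\RR^p)^k\to\RR^p$. It may use $(q,s,\alpha,\B,T)$, and
$\hat f$ need not belong to the span of the predictors.

\begin{thm}[Lower bounds]\label{lower}
Fix $(q,s,\alpha,\B,T)$ and $n\ge2$. Let $k=1$, and let the loss be the
absolute error on the first coordinate.
\begin{enumerate}
\item[(i)] Let $d$ be an integer with $1\le d\le n/T$, and let $p=d+1$. There
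is a family of $2^d$ predictors satisfying {\bf Lip} with $L=1$ such that, for
every estimator $\hat f$, some series satisfying {\bf MomDep}$(q,s,\alpha)$
with constants $\B,T$ has
$$\E R(\hat f)-\min_{\theta\in\Theta}R(\theta)\ge
\frac{\B}{48}\Bigl(\frac{Td}{n}\Bigr)^\gamma.$$
\item[(ii)] Let $p=2$ and $0<\varepsilon\le1/4$. There are two such predictors
for which, for every estimator $\hat f$, some such series has, with
probability at least $\varepsilon$,
$$R(\hat f)-\min_{\theta\in\Theta}R(\theta)\ge
\frac{\B}{52}\min\bigl\{1,(T/n)^\alpha\varepsilon^{-1/s}\bigr\}.$$
\end{enumerate}
\end{thm}

Take the uniform prior on $M\ge2$ predictors and $\KL_0=\log M$ in
\eqref{rate}, and $d=\lfloor\log_2M\rfloor$ in (i). For noncritical $\alpha$,
$T\log_2M\le n$ and unrestricted dimension $p$, the minimax excess risk is
therefore of order
$$\B\,(T\log M/n)^\gamma,$$
uniformly in $\B$, $T$, $M$ and $n$.

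\section{Application to quantile prediction}\label{appli}

\subsection{Series satisfying the assumption}

Let $X_t=\Phi(\zeta_t,\zeta_{t-1},\dots)$ with iid innovations $\zeta_t$. Define
$X_t^*$ by replacing $(\zeta_i)_{i\le0}$ with an independent copy. Then
$(X_1^*,\dots,X_m^*)$ has law $P_m$ and is independent of $\F_0$. Hence
$V_m\le\sum_{t=1}^m\E[\|X_t-X_t^*\|\mid\F_0]$, and
$$\|V_m\|_q\le\sum_{t=1}^m\|X_t-X_t^*\|_q.$$
If $X_0\in L^q$, then {\bf MomDep}$(q,q,\alpha)$ holds with $\alpha=1$ when
these terms are summable, and with a given $\alpha<1$ when they are
$O(t^{-\alpha})$. The exponent is $\gamma=\min\{1/2,\alpha,1-1/q\}$.

\begin{exm}
Suppose that $\|\Phi(v)-\Phi(v')\|\le\sum_jb_j\|v_j-v_j'\|$ with
$\sum_jjb_j<\infty$. These are the shifts of \cite{AW}, and they include causal
ARMA series. We have $\|X_t-X_t^*\|_q\le2\|\zeta_0\|_q\sum_{j\ge t}b_j$, so
$\alpha=1$. A finite variance is thus enough for the rate $\sqrt{\KL_0/n}$. For
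$1<q<2$ we get $(\KL_0/n)^{1-1/q}$.
\end{exm}

\begin{exm}
Let $X_t=\sigma_t\zeta_t$ and
$\sigma_t^2=b_0+b_1X_{t-1}^2+b_2\sigma_{t-1}^2$, with positive coefficients,
$\E\zeta_0^2=1$ and $b_1+b_2<1$. Then
$\E|X_t-X_t^*|^2\le\E|\sigma_t^2-\sigma_t^{*2}|=O((b_1+b_2)^t)$. So
$\gamma=1/2$ for this GARCH(1,1) series.
\end{exm}

\begin{exm}
Let $X_t=\sum_{j\ge0}b_j\zeta_{t-j}$, with centred innovations of finite
variance and $b_j=O(j^{-\alpha-1/2})$ for some $0<\alpha<1$. Then
$\|X_t-X_t^*\|_2=O(t^{-\alpha})$ and $\gamma=\min\{1/2,\alpha\}$. The range
$\alpha<1/2$ covers fractionally integrated series with long memory.
\end{exm}

\subsection{Application of Theorem~\ref{main}}

To forecast the quantile of order $\tau\in(0,1)$ of the first coordinate, we use
the loss of \cite{KB}, that is, $g(y)=\max\{-\tau y^{(1)},(1-\tau)y^{(1)}\}$.
We take $K=1$. The first coordinate of the forecast is
$\theta_0+\sum_{j=1}^k\langle\theta_j,X_{t-j}\rangle$, and the others are zero.
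Let $\Theta$ be the $\ell^1$ ball of radius $L$ in $\RR^d$, where $d=1+kp$, and
let $\pi$ be uniform on it. Assumption {\bf Lip} holds.

\begin{thm}\label{quant}
Assume {\bf MomDep}$(q,s,\alpha)$ with $\B\ge1$ and $\alpha$ not critical. Let
$n\ge3$ and choose $\lambda$ as in \eqref{rate} with $\KL_0=d\log n$. With
probability at least $1-\varepsilon$,
$$R(\hat\theta_\lambda)\le\inf_{\theta\in\Theta}R(\theta)
+(2+c)A\B\Bigl[\Bigl(\frac{Td\log n}{n}\Bigr)^\gamma
+\delta_n(\varepsilon)\Bigr].$$
\end{thm}

The factor $\log n$ comes from the mass of small balls under the prior, as in
Theorem~2 of \cite{AL}, and not from the tails of the series.

\section{Conclusion}

The Gibbs estimator attains the minimax rate for heavy-tailed and long-memory
series without any modification. Three points are not settled here. At a
critical $\alpha$, our bounds differ by a logarithmic factor. The dependence on
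$\varepsilon$ must be polynomial when $s<\infty$, but we have not found its
exact form. Finally, as in \cite{AL}, the best $\lambda$ depends on the
constants in the assumption. When $\beta=1$, the choice $\lambda=\sqrt n$
requires none of them and gives a remainder of order
$(1+\KL(\rho,\pi))/\sqrt n$ for noncritical $\alpha$.

\section{Proofs}\label{proofs}

\subsection{Some preliminary lemmas}

Put $W_t=\int\|X_t-x\|\,P_1(\dd x)$ and $S_m=W_1+\dots+W_m$. Every
$h\in\Lambda_m$ satisfies
\begin{equation}\label{env}
\Bigl|h(X_1,\dots,X_m)-\int h\,\dd P_m\Bigr|\le S_m.
\end{equation}
In particular $\E V_m\le\E S_m<\infty$. Under {\bf MomDep} we have
$\|W_t\|_q\le2\B$.

In this subsection $\Theta$ is an arbitrary measurable space, and $\eta>0$. Let
$\mu$ be a probability measure and $u$ a bounded measurable function on
$\Theta$. We write $|u|=\sup_\theta|u(\theta)|$ and
$$\Psi_\mu(u)=\frac1\eta\log\int e^{\eta u}\dd\mu-\int u\,\dd\mu,\qquad
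\mu_u=\frac{e^{\eta u}\mu}{\int e^{\eta u}\dd\mu}.$$
We also write $|\mu'-\mu|=\sup_{|w|\le1}\int w\,\dd(\mu'-\mu)$, which is at
most $2$.

\begin{lemma}\label{psi}
For bounded measurable $u$ and $w$,
\begin{gather}
0\le\Psi_\mu(u)\le\min\{2|u|,\eta|u|^2/2\},\qquad
\Psi_\mu(u+w)\le\Psi_\mu(w)+2|u|,\label{p1}\\
\Psi_\mu(u+w)=\Psi_\mu(u)+\Psi_{\mu_u}(w)+\int w\,\dd(\mu_u-\mu),\label{p2}\\
|\mu_u-\mu|^2\le2\eta\Psi_\mu(u)\le\eta^2|u|^2.\label{p3}
\end{gather}
\end{lemma}

\noindent{\it Proof of Lemma~\ref{psi}.}
Each of the two terms of $\Psi_\mu$ is $1$-Lipschitz for the supremum norm.
Together with Jensen's inequality and Hoeffding's lemma, this gives \eqref{p1}.
Identity \eqref{p2} follows from
$\int e^{\eta(u+w)}\dd\mu=\int e^{\eta u}\dd\mu\int e^{\eta w}\dd\mu_u$.
Since $\KL(\mu,\mu_u)=\eta\Psi_\mu(u)$, Pinsker's inequality gives \eqref{p3}.
\hfill$\blacksquare$

\medskip
A pair $(\mu,F)$ is \emph{admissible of length $m$ at time $t$} if $\mu$ is an
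$\F_t$-measurable random probability measure on $\Theta$ and
$F=(F_\theta)_{\theta\in\Theta}$ is a random family in $\Lambda_m$, such that
$F_\theta(x)$ is jointly measurable with respect to $\F_t$, $\theta$ and $x$.
We put
$$F^\circ(\theta)=F_\theta(X_{t+1},\dots,X_{t+m})-\int F_\theta\,\dd P_m,
\qquad D_\eta(m)=\sup\E\,\Psi_\mu(F^\circ),$$
where the supremum is over all $t$ and all admissible pairs. By \eqref{env}
and \eqref{p1}, $D_\eta(m)$ is finite. It is nondecreasing in $m$, since a
function may ignore its last argument. Finally, let
$$\psi(x,y)=\min\{x,y\}\min\{1,\eta y\},\qquad
\Delta_m=\E\psi(S_m,V_{m,m})+\psi(\E S_m,\E V_m).$$
The following lemma is the main step. It uses only stationarity and
integrability.

\begin{lemma}\label{key}
For every $m\ge1$,
\begin{align}
D_\eta(m)&\le m\,\E\bigl[W_0\min\{2,\eta(W_0/2+V_m)\}\bigr],\label{one}\\
\sqrt{\frac{D_\eta(2m)}{2m}}&\le\sqrt{\frac{D_\eta(m)}{m}}
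+2\sqrt{\frac{\Delta_m}{m}}.\label{two}
\end{align}
\end{lemma}

\noindent{\it Proof of Lemma~\ref{key}.}
We write $D=D_\eta$, and set $D(0)=0$ and $V_{t,0}=0$.

\emph{Splitting the sample.} Let $(\mu,F)$ be admissible of length $l+m$. We
take $t=0$; the argument is the same at any time. Define
$G_\theta(x)=\int F_\theta(x,x')P_m(\dd x')$, which belongs to $\Lambda_l$.
Then $F^\circ=u+w$, where
\begin{align*}
u(\theta)&=G_\theta(X_1,\dots,X_l)-\int F_\theta\,\dd P_{l+m},\\
w(\theta)&=F_\theta(X_1,\dots,X_{l+m})-G_\theta(X_1,\dots,X_l).
\end{align*}
By stationarity,
$u(\theta)=\int[F_\theta(X_1,\dots,X_l,x')-F_\theta(x,x')]
P_{l+m}(\dd x,\dd x')$, so $|u|\le S_l$.

The function $w$ is the centred version of the family
$F_\theta(X_1,\dots,X_l,\cdot)$, which is known at time $l$. Hence
$\E\Psi_{\mu'}(w)\le D(m)$ for every $\F_l$-measurable $\mu'$. Put
$\chi=|\mu_u-\mu|$. By Fubini's theorem and the definition of $V_{l,m}$,
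$$\E\Bigl[\int w\,\dd(\mu_u-\mu)\Bigm|\F_l\Bigr]\le\chi V_{l,m}.$$
Consider the event $E=\{\Psi_\mu(u)+\chi V_{l,m}\le2S_l\}$, which is in $\F_l$.
Set $\mu'=\mu_u$ on $E$ and $\mu'=\mu$ on its complement. Using \eqref{p2} on
$E$ and \eqref{p1} on $E^c$,
$$\Psi_\mu(F^\circ)\le\Psi_{\mu'}(w)
+\one_E\Bigl(\Psi_\mu(u)+\int w\,\dd(\mu_u-\mu)\Bigr)+2S_l\one_{E^c}.$$
Taking expectations, we obtain
\begin{equation}\label{split}
\E\Psi_\mu(F^\circ)\le D(m)+\E\min\{\Psi_\mu(u)+\chi V_{l,m},\,2S_l\}.
\end{equation}

\emph{The case $l=1$.} Lemma~\ref{psi} gives $\Psi_\mu(u)\le\eta W_1^2/2$ and
$\chi\le\eta W_1$. So, for $m\ge0$,
$$D(m+1)\le D(m)+\E\bigl[W_0\min\{2,\eta(W_0/2+V_m)\}\bigr].$$
Since $V_m$ is nondecreasing, \eqref{one} follows by induction.

\emph{The case $l=m$.} Put $\bar v=\E V_m$ and
$\bar Q=\psi(\E S_m,\bar v)=\bar v\min\{1,\eta\bar v\}$. We have
$u=u_0+G^\circ$, where
$$u_0(\theta)=\int F_\theta\,\dd(P_m\otimes P_m)-\int F_\theta\,\dd P_{2m}$$
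is $\F_0$-measurable. For a deterministic $h\in\Lambda_{2m}$, conditioning on
$\F_m$ shows that $|\int h\,\dd(P_m\otimes P_m)-\int h\,\dd P_{2m}|\le\bar v$.
Hence $|u_0|\le\bar v$. The pair $(\mu_{u_0},G)$ is admissible at time $0$, so
Lemma~\ref{psi} gives
\begin{equation}\label{first}
\E\Psi_\mu(u)\le\min\{2\bar v,\eta\bar v^2/2\}+D(m)
+\bar v\min\{2,\eta\bar v\}\le D(m)+4\bar Q.
\end{equation}
Write $S=S_m$, $V=V_{m,m}$ and $Q=\psi(S,V)$. We claim that
$$\min\{\chi V,2S\}\le\chi\sqrt{Q/\eta}+2Q.$$
If $\eta V\ge1$, the left side is at most $2\min\{V,S\}=2Q$. If $\eta V<1$ and
$V\le S$, then $\chi V=\chi\sqrt{Q/\eta}$. If $\eta V<1$ and $S<V$, then
$\chi V\le\eta SV=Q$. This proves the claim.

By \eqref{p3}, $\E\chi^2\le2\eta\,\E\Psi_\mu(u)$. We now combine
\eqref{split}, \eqref{first}, the claim and the Cauchy--Schwarz inequality.
As $\E Q+\bar Q=\Delta_m$, we get
\begin{align*}
D(2m)&\le2D(m)+4\bar Q+\sqrt{2(D(m)+4\bar Q)\,\E Q}+2\E Q\\
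&\le2D(m)+\sqrt{2D(m)\Delta_m}+6\Delta_m
\le2\bigl(\sqrt{D(m)}+2\sqrt{\Delta_m}\bigr)^2,
\end{align*}
which is \eqref{two}.\hfill$\blacksquare$

\begin{lemma}\label{power}
Assume {\bf MomDep}$(q,s,\alpha)$. For all $\eta>0$ and $1\le m\le n$,
$$D_\eta(m)\le c_0\,m\,\B\,(\eta\B T)^\beta.$$
Here $c_0\ge1$ depends only on $(q,s,\alpha)$ if $\alpha$ is not critical, and
it is a numerical multiple of $\log^2(2n)$ otherwise.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{power}.}
Put $z=\eta\B T$. Consider the polygon
$$\mathcal P=\{(a,b):\ 0\le a\le1,\ \ 1\le a+b\le2,\ \ a/q+b/s\le1\},$$
and the point given by $b^*=\beta/\alpha$ and $a^*=1-(1-\alpha)b^*$. It
satisfies $a^*+b^*=1+\beta$. The three conditions
\begin{equation}\label{edges}
a^*+b^*\le2,\qquad a^*\ge0,\qquad a^*/q+b^*/s\le1
\end{equation}
say respectively that $\gamma$ is at most the first, second and third term of
the minimum in \eqref{gamma}. So $(a^*,b^*)\in\mathcal P$. Since $s\le q$, we
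also have $1+\beta\le q$.

If $\alpha=1$, the last condition reads $1/q+\beta/s\le1$. By \eqref{one} and
H\"older's inequality,
$$D_\eta(m)/m\le2\eta^\beta\|W_0\|_q\,\|W_0/2+V_m\|_s^\beta\le8\B z^\beta.$$

Let now $\alpha<1$. First, \eqref{split} with $l=1$ and $m=0$ gives
$D_\eta(1)\le2\eta^\beta\E W_0^{1+\beta}\le8\B z^\beta$. Next, for
$(a,b)\in\mathcal P$,
$$\psi(x,y)\le x^ay^{1-a}(\eta y)^{a+b-1}=\eta^{a+b-1}x^ay^b.$$
We have $\|S_m\|_q\le2\B m$ and $\|V_{m,m}\|_s\le\B T(m/T)^{1-\alpha}$.
H\"older's inequality then yields, for every $m\ge1$,
\begin{equation}\label{mono}
\Delta_m/m\le4\B\,z^{a+b-1}(m/T)^{a+(1-\alpha)b-1}.
\end{equation}
Iterating \eqref{two} up to the first power of two that is at least $m$, we
obtain
\begin{equation}\label{sum}
D_\eta(m)\le2m\Bigl(\sqrt{8\B z^\beta}
+2\sum_{j\ge0:\,2^j<m}\sqrt{2^{-j}\Delta_{2^j}}\Bigr)^2.
\end{equation}
At $(a^*,b^*)$, the right side of \eqref{mono} is $4\B z^\beta$. This proves
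the lemma for critical~$\alpha$.

Suppose that $\alpha$ is not critical. The second term of the minimum in
\eqref{gamma} is at most the third if and only if $\alpha\le1-1/s$, with
equality only at $\alpha=1-1/s$. The first and third terms agree if and only if
$\alpha(1-2/q)=1/s-1/q$. It follows that exactly one condition in \eqref{edges}
is an equality. The only exception is $q=s=2$ and $\alpha>1/2$, where the two
equalities define the same line. Moreover $a^*<1$ and $a^*+b^*>1$. Thus
$\mathcal P$ contains a segment of that line centred at $(a^*,b^*)$.

The form $a+(1-\alpha)b$ is not constant on this segment. For the first two
lines, this is because $0<\alpha<1$. The third can occur only if $s<\infty$,
and then $1/s>(1-\alpha)/q$. Hence there are $(a',b')$ with
$a'+(1-\alpha)b'=1$ and $\kappa>0$, depending only on $(q,s,\alpha)$, such that
both points $(a^*,b^*)\pm\kappa(a',b')$ lie in $\mathcal P$. Applying
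\eqref{mono} at these two points gives
$$2^{-j}\Delta_{2^j}\le4\B z^\beta\min\{y_j^\kappa,y_j^{-\kappa}\},
\qquad y_j=2^jz^{a'+b'}/T.$$
The sum in \eqref{sum} is therefore at most
$4\sqrt{\B z^\beta}/(1-2^{-\kappa/2})$.\hfill$\blacksquare$

\medskip
We turn to deviations. For $h\in\Lambda_m$, we also write $h$ for the variable
$h(X_1,\dots,X_m)$. Put $\varphi(m)=\sup_{h\in\Lambda_m}\E|h-\E h|$, which is
nondecreasing in $m$.

\begin{lemma}\label{stop}
Let $\varepsilon\in(0,1)$, $N=\lceil\log_2(2/\varepsilon)\rceil$ and
$m=\lceil n/N\rceil$. Let $y>0$ satisfy $y\ge\max\{\varphi(m),\E V_m\}$. For
every $h\in\Lambda_n$, with probability at least $1-\varepsilon$,
$$h-\E h\le40Ny+\frac{2n}{\varepsilon}\,
\E\bigl[W_0\one_{\{\max(W_0,V_m)>y\}}\bigr].$$
\end{lemma}

\noindent{\it Proof of Lemma~\ref{stop}.}
Cut $\{1,\dots,n\}$ into at most $N$ consecutive blocks of length at most $m$.
Let $X'$ be independent of $X$ and have independent blocks, each with the
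stationary law. Put
$$G_t=\E'\,h(X_1,\dots,X_t,X'_{t+1},\dots,X'_n),$$
where $\E'$ integrates $X'$ only. Then $G_n=h$, the variable $G_0$ is
constant, and $|G_t-G_{t-1}|\le W_t$.

Fix a block $(e_0,e]$ and a time $t\in[e_0,e]$. Given $\F_t$, the variable $G_e$
is a $1$-Lipschitz function of $(X_{t+1},\dots,X_e)$ whose mean under $P_{e-t}$
is $G_t$. The variable $|G_e-G_t|$ is also $1$-Lipschitz, with mean at most
$\varphi(m)$ under $P_{e-t}$. Therefore
\begin{equation}\label{cond}
|\E[G_e-G_t\mid\F_t]|\le V_{t,m},\qquad
\E[\,|G_e-G_t|\mid\F_t]\le\varphi(m)+V_{t,m}.
\end{equation}
Using the first inequality at $t=e_0$ in each block gives $|\E h-G_0|\le Ny$.

Call $t$ \emph{good} if $\max(W_t,V_{t,m})\le y$, and \emph{bad} otherwise. Let
$\sigma_0$ be the first good time in $(e_0,e]$. Let $\sigma_{i+1}$ be the first
good time $t\in(\sigma_i,e]$ with $|G_t-G_{\sigma_i}|>12y$. These stopping
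times are set to $+\infty$ when there is no such time. On
$\{\sigma_{i+1}<\infty\}$,
$$12y<|G_e-G_{\sigma_i}|+|G_e-G_{\sigma_{i+1}}|.$$
Apply \eqref{cond} at the good times $\sigma_i$ and $\sigma_{i+1}$. On
$\{\sigma_i<\infty\}$ we get
$12y\,\PP(\sigma_{i+1}<\infty\mid\F_{\sigma_i})\le4y$. So the
$\F_e$-measurable variable $Z=\#\{i\ge1:\sigma_i<\infty\}$ satisfies
$\PP(Z\ge j\mid\F_{e_0})\le3^{-j}$, and
$$\E[2^Z\mid\F_{e_0}]\le1+\sum_{j\ge1}2^{j-1}3^{-j}=2.$$

We now bound the increment of $G$ over the block. From a finite $\sigma_i$ to
the last good time of the block before $\sigma_{i+1}$, the net change of $G$ is
at most $12y$ in absolute value. The step that arrives at $\sigma_i$ has size
at most $y$. All steps not yet counted arrive at bad times. Hence
$$|G_e-G_{e_0}|\le13y(Z+1)+\sum_{t\in(e_0,e]\text{ bad}}W_t.$$

Let $Z^*$ be the sum of the variables $Z$ over the blocks. Successive
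conditioning gives $\E2^{Z^*}\le2^N$, so
$\PP(Z^*\ge2N)\le2^{-N}\le\varepsilon/2$. Outside this event,
$h-G_0\le39Ny+\sum_{t\text{ bad}}W_t$. Markov's inequality at level
$\varepsilon/2$ for the last sum concludes the proof.\hfill$\blacksquare$

\begin{lemma}\label{dev}
Assume {\bf MomDep}$(q,s,\alpha)$, and let $h\in\Lambda_n$. With probability at
least $1-\varepsilon$, we have $h-\E h\le c_1c_0\,n\B\,\delta_n(\varepsilon)$,
where $c_1$ is a numerical constant.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{dev}.}
The quantities (a), (b) and (c) are deterministic, so we may treat them
separately. Apply Lemma~\ref{power} with $\Theta=\{-1,1\}$, $\mu$ uniform and
$F_\theta=\theta h$. For $h\in\Lambda_m$ and $m\le n$, it gives
\begin{equation}\label{cosh}
\E\log\cosh(\eta(h-\E h))\le c_0\,(m/T)\,(\eta\B T)^{1+\beta}.
\end{equation}
Take $m=n$ and $\eta=1/x$. Since $\log\cosh1>1/3$,
$$\PP(|h-\E h|>x)\le3c_0(n/T)(\B T/x)^{1+\beta}.$$
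As $1/(1+\beta)=1-\gamma$, the right side equals $\varepsilon$ for
$x=(3c_0)^{1-\gamma}n\B(T/n)^\gamma\varepsilon^{\gamma-1}$. This is case (a).

Next, use $|x|\le\log\cosh x+\log2$ in \eqref{cosh}, with
$1/\eta=\B T(m/T)^{1-\gamma}$. We get
$\varphi(m)\le(1+c_0)\B T(m/T)^{1-\gamma}$.

Suppose that $\xi\le1$, and take $N,m$ as in Lemma~\ref{stop}. Then
$1\le m/T\le2/\xi$, and $\|\max(W_0,V_m)\|_s\le3\B T(m/T)^{1-\alpha}$. Set
$w=(\varepsilon\xi^\alpha)^{-1/(1+\nu)}\ge1$ if $s<\infty$, and $w=1$ if
$s=\infty$. Lemma~\ref{stop} applies with
$$y=(1+c_0)\B T(m/T)^{1-\gamma}+3w\B T(m/T)^{1-\alpha},$$
and
$$40Ny\le80\,n\B\bigl[(1+c_0)\xi^\gamma+3w\xi^\alpha\bigr].$$
If $s<\infty$, then $\PP(\max(W_0,V_m)>y)\le w^{-s}$. By H\"older's inequality,
the last term in Lemma~\ref{stop} is at most
$4n\B w^{-\nu}/\varepsilon=4n\B w\xi^\alpha$. Since
$w\xi^\alpha=(\xi^{\alpha\nu}/\varepsilon)^{1/(1+\nu)}$, this is case (b).

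If $s=\infty$, that term vanishes and $\xi^\alpha\le\xi^\gamma$, which gives
(c) for $\xi\le1$. For $\xi>1$, we note that $q=\infty$, so
$h-\E h\le2n\B$ by \eqref{env}.\hfill$\blacksquare$

\subsection{Proof of Theorems~\ref{main}, \ref{lower} and~\ref{quant}}

\noindent{\it Proof of Theorem~\ref{main}.}
We use the classical variational formula, see \cite{Catoni}. If $u$ is
measurable and bounded above, then
$$\log\int e^u\dd\pi=\sup_\rho\Bigl\{\int u\,\dd\rho-\KL(\rho,\pi)\Bigr\},$$
and the supremum is attained at the measure proportional to $e^u\pi$.

If the sample is changed from $x$ to $y$, then by {\bf LipLoss} and {\bf Lip}
the value of $r_n(\theta)$ changes by at most
$$\frac K{n-k}\sum_{t=k+1}^n\Bigl(\|x_t-y_t\|
+\sum_{j=1}^ka_j(\theta)\|x_{t-j}-y_{t-j}\|\Bigr)
\le\frac An\sum_{t=1}^n\|x_t-y_t\|.$$
So $F_\theta=-(n/A)r_n(\theta)$ belongs to $\Lambda_n$, and
$|R-r_n|\le AS_n/n$ on $\Theta$. Define the finite random variables
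$$Z_1=-\frac1\lambda\log\int e^{-\lambda r_n}\dd\pi,\qquad
Z_2=\frac1\lambda\log\int e^{\lambda(R-r_n)}\dd\pi.$$
By convexity of the loss and the variational formula,
$$R(\hat\theta_\lambda)\le\int R\,\dd\hat\rho_\lambda
\le\int r_n\,\dd\hat\rho_\lambda+\frac{\KL(\hat\rho_\lambda,\pi)}\lambda+Z_2
=Z_1+Z_2.$$
For each fixed $\rho$ we have $Z_1\le\int r_n\,\dd\rho+\KL(\rho,\pi)/\lambda$.
Hence
$$\E Z_1\le\inf_\rho\Bigl[\int R\,\dd\rho+\frac{\KL(\rho,\pi)}\lambda\Bigr].$$
Take $\eta=\lambda A/n$. Since $\E\int F^\circ\dd\pi=0$, Lemma~\ref{power} gives
$$\E Z_2=\frac An\,\E\Psi_\pi(F^\circ)\le\frac AnD_\eta(n)
\le c_0A\B\Bigl(\frac{\lambda A\B T}n\Bigr)^\beta.$$
This proves the bound in expectation. Both $Z_1$ and $Z_2$ are
$(A/n)$-Lipschitz functions of the sample, so $n(Z_1+Z_2)/(2A)\in\Lambda_n$.
Lemma~\ref{dev}, applied to this function, gives the bound in probability.
\hfill$\blacksquare$

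\medskip
\noindent{\it Proof of Theorem~\ref{lower}.}
We follow Assouad's method, see \cite{Tsy}. The construction uses a height
$H>0$, a frequency $\omega\in(0,1]$, a duration $U\ge1$ and a bias $b\in(0,1]$.

\emph{The series.} Fix $\sigma\in\{-1,1\}^d$. A \emph{fresh draw} is a pair
$(J,Y)$ with the following law. With probability $1-\omega$, it equals $(0,1)$.
Otherwise $J$ is uniform on $\{1,\dots,d\}$, and $Y\in\{-1,1\}$ has conditional
mean $b\sigma_J$. Let $(J_t,Y_t)$ be the stationary chain which, at each step,
is replaced by a fresh draw with probability $1/U$ and is otherwise unchanged.
Let $(\zeta_t)$ be iid uniform signs, independent of the chain. With $e_0=0$
and $e_1,\dots,e_d$ the canonical basis of $\RR^d$, put
$$X_t=H\bigl(Y_{t-1}\zeta_{t-1}\one_{\{J_{t-1}\ne0\}},\ 2\zeta_te_{J_t}\bigr)
\in\RR\times\RR^d.$$
Then $\|X_0\|_q\le3H\omega^{1/q}$.

Build a second series $X'$ from an independent copy $(J_0',Y_0',\zeta_0')$ of
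$(J_0,Y_0,\zeta_0)$, using the same replacement times, fresh draws and signs at
positive times. The vector $(X_1',\dots,X_m')$ has law $P_m$ and is independent
of $\F_0$. The two chains agree from the first replacement on, and
$\sum_{t=0}^{m-1}(1-1/U)^t\le\min\{m,U\}$. Therefore
$$V_m\le\sum_{t=1}^m\E[\|X_t-X_t'\|\mid\F_0]
\le3H\min\{m,U\}\bigl(\one_{\{J_0\ne0\}}+\omega\bigr).$$
It follows that $\|V_m\|_s\le6H\omega^{1/s}U^\alpha m^{1-\alpha}$. So
{\bf MomDep} holds as soon as
\begin{equation}\label{feas}
6H\omega^{1/q}\le\B\qquad\text{and}\qquad6H\omega^{1/s}(U/T)^\alpha\le\B.
\end{equation}

\emph{The predictors.} Let $\Theta=\{-1,1\}^d$. For $(x,z)\in\RR\times\RR^d$,
the first coordinate of $f_\theta(x,z)$ is
$$\sum_{j=1}^d\theta_j\bigl[(H-\|z-2He_j\|)_+-(H-\|z+2He_j\|)_+\bigr],$$
and the other coordinates are zero. The $2d$ bumps are $1$-Lipschitz and have
disjoint supports, so {\bf Lip} holds with $L=1$. The first coordinate of
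$f_\theta(X_0)$ is $H\zeta_0\theta_{J_0}$ if $J_0\ne0$, and zero otherwise.

\emph{The excess risk.} The variables $Y_{-1}\zeta_{-1}$ and $\zeta_0$ are
independent uniform signs, independent of the chain. So the law of $X_0$ does
not depend on $\sigma$. Also, $\E[Y_0\mid X_0]=b\sigma_j$ on $\{J_0=j\}$ for
$j\ge1$, because $\E[Y_0\mid J_{-1},J_0]$ has this value.

Let $f$ be any predictor, and let $\bar f$ be its first coordinate clipped to
$[-H,H]$. Clipping does not increase the loss. On $\{J_0=j\}$, $j\ge1$, the
value to predict is $H\zeta_0Y_0$, so the conditional loss of $\bar f$ given
$X_0$ is $H-b\sigma_j\zeta_0\bar f(X_0)$. That of $f_\sigma$ is $H-bH$. On
$\{J_0=0\}$ the loss of $f_\sigma$ is zero. Hence
\begin{equation}\label{excess}
R(f)-R(\sigma)\ge\frac{bH\omega}d\sum_{j=1}^d\bigl(1-\sigma_j\phi_j(f)\bigr),
\qquad\phi_j(f)=\frac{\E[\zeta_0\bar f(X_0)\mid J_0=j]}H.
\end{equation}
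The functional $\phi_j$ takes values in $[-1,1]$ and does not depend
on $\sigma$.

\emph{Part (i).} Put $x=Td/n\le1$ and
$\omega_0=x^{\alpha/(\alpha+1/s-1/q)}\in[x,1]$. We consider three choices:
$$\begin{array}{c|c|c|c|c}
\omega&U&b&H&24\,bH\omega/\B\\\hline
1&T&\ \sqrt x/4\ &\B/6&x^{1/2}\\
1&T/x&1/4&\B x^\alpha/6&x^\alpha\\
\ \omega_0\ &\ T\omega_0/x\ &1/4&\ \B\omega_0^{-1/q}/6\ &\omega_0^{1-1/q}
\end{array}$$
Each satisfies \eqref{feas}, $1\le U\le n$, $b\le1/4$ and
$n\omega b^2/(Ud)=1/16$. The largest entry of the last column is $x^\gamma$,
and we use the corresponding row.

Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. The sample is a
function of the signs, the replacement times and the draws used during
$\{0,\dots,n\}$. The expected number of these draws is $1+n/U\le2n/U$. So the
Kullback divergence between the two laws of the sample is at most
$$\frac{2n}U\cdot\frac\omega d\cdot b\log\frac{1+b}{1-b}
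\le\frac{6n\omega b^2}{Ud}<\frac12.$$
By Pinsker's inequality, the expectations of $\phi_j(\hat f)$ under $\sigma$
and $\sigma'$ differ by at most $1$. The average of
$\E_\sigma[1-\sigma_j\phi_j(\hat f)]$ over $\sigma\in\{-1,1\}^d$ is thus at
least $1/2$. By \eqref{excess}, some $\sigma$ has an expected excess risk of at
least $bH\omega/2=\B x^\gamma/48$.

\emph{Part (ii).} Take $d=1$, $b=1$, $\omega=1-2\varepsilon$, $U=2n$ and
$$H=\frac\B{26}\min\{1,(T/n)^\alpha\varepsilon^{-1/s}\}.$$
Then $\|X_0\|\le3H\le\B$. In the coupling above, if $J_0=J_0'$, the two chains
coincide and $\sum_t\|X_t-X_t'\|\le2H$. Moreover
$\PP(J_0\ne J_0'\mid\F_0)\le\one_{\{J_0=0\}}+2\varepsilon$. So
$V_m\le2H+3H\min\{m,U\}(\one_{\{J_0=0\}}+2\varepsilon)$, and
$$\|V_m\|_s\le2H+24H\varepsilon^{1/s}n^\alpha m^{1-\alpha}
\le\B T^\alpha m^{1-\alpha}.$$
For both values of $\sigma$, the sample is identically zero with probability
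at least $2\varepsilon(1-1/(2n))^n\ge\varepsilon$. Let $f$ be the output of the
estimator on the zero sample, and choose $\sigma$ with $\sigma\phi_1(f)\le0$.
By \eqref{excess}, the excess risk of $f$ is at least $H\omega\ge H/2$.
\hfill$\blacksquare$

\medskip
\noindent{\it Proof of Theorem~\ref{quant}.}
Since $\B\ge1$, we have $0\le R\le(1+L)\B\le A\B$ on $\Theta$. For
$\theta\in\Theta$, let $\rho$ be uniform on $(1-1/n)\theta+\Theta/n$, which is
contained in $\Theta$. Then $\KL(\rho,\pi)=d\log n$, and convexity of $R$ gives
$\int R\,\dd\rho\le R(\theta)+A\B/n$. Since $1/n\le(Td\log n/n)^\gamma$, the
result follows from Theorem~\ref{main} and \eqref{rate}.\hfill$\blacksquare$

\end{document}
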